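# A Short Proof of Global Convergence of the Hybrid ICM–EM Algorithm for Concave Log-Likelihoods

Claude

*Autonomous unpublished manuscript*

Wellner and Zhan (1997) proved that alternating EM steps with modified iterative convex minorant (ICM) steps converges to the nonparametric maximum likelihood estimator. We give a short, self-contained proof under their assumptions: a concave, continuous log-likelihood that is continuously differentiable where finite and has a unique maximizer, a starting point of finite log-likelihood, and continuous positive definite weights. Line search steps must be nonzero, and an example shows that this is necessary. The main observation is that the line search obeys an inequality in which the step length does not appear. The theorem follows from this inequality, one comparison for the ICM direction, and one convergent subsequence.

KEY WORDS: Censoring; EM algorithm; Global convergence; Goldstein line search; Iterative convex minorant.

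## 1. INTRODUCTION

This article gives a new proof of the main theorem of Wellner and Zhan (1997, thm. 4.2). The theorem concerns the nonparametric maximum likelihood estimator (NPMLE) of a distribution function from censored data, when the log-likelihood is smooth and concave with a unique maximizer. It says that their *hybrid algorithm* converges to the NPMLE from any starting point of finite log-likelihood.

The algorithm alternates two kinds of steps. The EM step of Dempster, Laird, and Rubin (1977) never lowers the likelihood, but it can have fixed points other than the NPMLE. The ICM step (see Groeneboom and Wellner 1992) maximizes a quadratic approximation over the monotone vectors. Jongbloed (1998) made the ICM algorithm globally convergent by adding a line search.

Two styles of convergence proof are available for such methods. Jongbloed, and Wellner and Zhan, show that the ICM step with line search is a closed point-to-set mapping and then quote a general theorem, in the hybrid case theorem 7.3.4 of Bazaraa, Sherali, and Shetty (1993). Work on gradient projection instead follows the step lengths, either bounding them below or treating separately the possibility that they tend to 0 (Bertsekas 1999; Tseng and Yun 2009; Bonettini, Loris, Porta, and Prato 2016; Sato 2026).

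Our approach needs neither closedness nor control of the step lengths. Suppose that the line search with parameter $\varepsilon$ moves from $x$ to $z$ along the ICM direction $d$. Concavity of the log-likelihood $\phi$ gives

$$\phi(z)\ \ge\ \phi(x+td)-(1-\varepsilon)\,t\,\nabla\phi(x)^Td\qquad\text{for every } t\in[0,1].$$

The right side is continuous in $(x,d)$ and does not involve the chosen step, so we can pass to the limit in it directly. At a limit point of the iterates it forces the slope $\nabla\phi(x)^Td$ to be nonpositive. Comparing the ICM direction with the direction toward the NPMLE then shows that the limit point is the NPMLE.

Sections 2 and 3 describe the two steps, Section 4 states the theorem, and Section 5 compares the proof with earlier ones. The Appendix contains all the proofs, which use only calculus, compactness, and the basic inequalities for concave functions.

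## 2. THE LIKELIHOOD AND THE EM STEP

A distribution function with $s$ prescribed finite support points is represented by its values at those points, a vector in

$$C_x=\{x\in\mathbb R^s:\ 0\le x_1\le\dots\le x_s\le1\}.$$

Its masses are $p_j=x_j-x_{j-1}$ for $1\le j\le s+1$, where $x_0=0$ and $x_{s+1}=1$. The likelihood of a censored observation is linear in the masses. For $n$ observations the log-likelihood is therefore

$$\phi(x)=\sum_{i=1}^n\log\sum_{j=1}^{s+1}c_{ij}p_j,\qquad c_{ij}\ge0. \tag{1}$$

Wellner and Zhan maximize over the cone $D_x=\{x: x_1\le\dots\le x_s\}$, with $\phi=-\infty$ on $D_x\setminus C_x$.

When $\phi(x)$ is finite, the EM step produces the point $M(x)\in C_x$ with masses

$$q_j=\frac1n\sum_{i=1}^n\alpha_{ij},\qquad\text{where}\quad \alpha_{ij}=\frac{c_{ij}p_j}{\sum_l c_{il}p_l}.$$

We need only the classical ascent property of Dempster et al. (1977), whose short proof is recalled in the Appendix:

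$$\phi(M(x))\ge\phi(x). \tag{2}$$

## 3. THE MODIFIED ITERATIVE CONVEX MINORANT STEP

From now on $\mathcal K\subset\mathbb R^s$ is a closed convex set, such as the cone $D_x$. The function $\phi:\mathbb R^s\to[-\infty,\infty)$ need not have the form (1). We assume that it is continuous on $\mathcal K$ as a map into $[-\infty,\infty)$ and satisfies two conditions:

1. $\phi$ is concave and has a unique maximizer $\hat x$ over $\mathcal K$.
2. $\phi$ is continuously differentiable on the open set $\{\phi>-\infty\}$.

In this section we fix a point $x\in\mathcal K$ with $x\ne\hat x$ and $\phi(x)>-\infty$, and a symmetric positive definite weight matrix $\Sigma=\Sigma(x)$.

### 3.1 The Search Direction

The ICM proposal is

$$A(x)=\arg\max_{w\in\mathcal K}\Big\{\nabla\phi(x)^T(w-x)-\tfrac12(w-x)^T\Sigma\,(w-x)\Big\}. \tag{3}$$

The expression in braces differs from Wellner and Zhan's $J_\Sigma(w,x)$ by a constant. Write

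$$d=A(x)-x,\qquad \gamma=\nabla\phi(x)^Td$$

for the search direction and the slope of $\phi$ along it.

**Lemma 3.1.** For every $t\in[0,1]$,

$$\gamma-\tfrac12d^T\Sigma d\ \ge\ t\,[\phi(\hat x)-\phi(x)]-\tfrac12t^2(\hat x-x)^T\Sigma\,(\hat x-x). \tag{4}$$

In particular, $\gamma>0$.

### 3.2 The Line Search

Fix $0<\varepsilon<1/2$, and let

$$r(\lambda)=\frac{\phi(x+\lambda d)-\phi(x)}{\lambda\gamma},\qquad 0<\lambda\le1,$$

be the ratio of the actual gain to the gain predicted by the tangent. Take $\lambda=1$ if $r(1)>1-\varepsilon$. Otherwise take any $\lambda\in(0,1]$ with

$$\varepsilon\le r(\lambda)\le1-\varepsilon. \tag{5}$$

Let $N(x)$ be the set of points $z=x+\lambda d$ obtainable in this way. This is the rule (16)–(17) of Wellner and Zhan, with the zero step excluded (see Sec. 4.2). The two-sided test (5) goes back to Goldstein (1965).

**Lemma 3.2.** The set $N(x)$ is nonempty. For every $z\in N(x)$ and every $t\in[0,1]$,

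$$\phi(z)\ \ge\ \phi(x+td)-(1-\varepsilon)\,t\gamma. \tag{6}$$

Thus any admissible step gains at least as much as an exact line search would gain on the tilted function $t\mapsto\phi(x+td)-(1-\varepsilon)t\gamma$.

## 4. THE HYBRID ALGORITHM

Starting from $x^{(0)}$, the algorithm repeats the following steps:

1. Stop if $x^{(k)}=\hat x$.
2. Choose $z^{(k)}\in N(x^{(k)})$.
3. Choose $x^{(k+1)}\in\mathcal K$ with $\phi(x^{(k+1)})\ge\phi(z^{(k)})$.

The hybrid algorithm of Wellner and Zhan takes $x^{(k+1)}=M(z^{(k)})$, which is allowed by (2). The modified ICM algorithm takes $x^{(k+1)}=z^{(k)}$.

### 4.1 Global Convergence

**Theorem 4.1.** Let $\mathcal K$ be closed and convex, and let $\phi$ be continuous on $\mathcal K$ and satisfy conditions 1 and 2 of Section 3. Let $x^{(0)}\in\mathcal K$ have $\phi(x^{(0)})>-\infty$. Suppose that $x\mapsto\Sigma(x)$ is continuous, with symmetric positive definite values, on

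$$K=\{x\in\mathcal K:\ \phi(x)\ge\phi(x^{(0)})\}.$$

Then every step of the algorithm can be carried out. Whatever choices are made, the iterates either reach $\hat x$ or converge to it.

### 4.2 Relation to the Original Statement

Theorem 4.1 contains theorem 4.2 of Wellner and Zhan. We have made explicit two conventions that their statement leaves implicit.

The first is continuity of $\phi$. It is a hypothesis of their lemma 3.1, on which their proof depends, and it is automatic for the log-likelihood of Section 2. Indeed, the sets $\{x\in D_x:\phi(x)\ge c\}$ are closed, which gives continuity on $D_x$ wherever $\phi=-\infty$. Condition 2 gives continuity elsewhere.

The second is that $\lambda>0$. Read literally, their line search set also contains $z=x$. No proof can cover that choice.

*Example 4.1: Double Censoring.* Suppose that five ordered observations are, in turn, uncensored, right-censored, left-censored, left-censored, and right-censored. Then

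$$\phi(x)=\log x_1+\log(1-x_2)+\log x_3+\log x_4+\log(1-x_5).$$

Take $\mathcal K=D_x$ and $\Sigma=\frac12I$, so that the hypotheses of the theorem hold. The point $x=(\frac35,\dots,\frac35)$ is fixed by the EM step. It is not the NPMLE, because its likelihood $108/3125$ is less than the likelihood $1/27$ at $(\frac12,\frac12,\frac23,\frac23,\frac23)$. Here

$$A(x)=\left(-\tfrac7{30},-\tfrac7{30},\tfrac{52}{45},\tfrac{52}{45},\tfrac{52}{45}\right),$$

so $\phi(A(x))=-\infty$ and the full step is rejected. If the zero step were allowed, the algorithm could remain at $x$ forever.

## 5. COMPARISON OF PROOFS

The original proof has five components:

- the Fenchel optimality conditions;
- a proof from those conditions that $d$ is an ascent direction;
- continuity of $A$;
- closedness of $N$, proved in two cases;
- the convergence theorem for composite mappings.

Here inequality (4) replaces the first three, and inequality (6) replaces the fourth. The fifth reduces to taking a convergent subsequence.

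The closest direct argument known to us is theorem 4.1 of Bonettini et al. (2016). It treats a backtracking line search and, like step 3 above, permits any further improving move. Its proof uses continuity of the proposal (their prop. 3.1), the identification of its fixed points with stationary points (their prop. 3.3), and a contradiction argument along step lengths tending to 0 (their prop. 4.1). Their setting includes nonconvex objectives, and our proof uses concavity to dispense with all three steps.

Objectives that become infinite at the boundary of their domain are treated by Salzo (2017) and Sato (2026), again with backtracking. Sato assumes two derivatives and derives a uniform lower bound on the step length. These authors also obtain rates under additional smoothness, which we do not address.

The comparison point $x+t(\hat x-x)$ behind Lemma 3.1 is a standard device of convex optimization (see, e.g., Nesterov 2013). The nearest relative of Lemma 3.2 that we recall is in Dümbgen, Freitag-Wolf, and Jongbloed (2006). They replace closedness by a semicontinuity condition on the gain, and use steps that achieve a fixed fraction of the best gain on the search segment. A step satisfying (5) need not achieve such a fraction: if the slope falls from $\gamma$ to $\gamma/2$ almost at once, very short steps are admissible. Tilting the objective is what makes a comparison with the whole segment possible. We have not seen (6) stated elsewhere.

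## 6. DISCUSSION

The proof uses less than the theorem assumes. Continuity of $\Sigma$ serves only to keep its eigenvalues away from $0$ and $\infty$, so any sequence of symmetric weight matrices with such bounds may be used. The line search enters only through (6), so any rule that returns a point of $\mathcal K$ satisfying (6) may be used, including exact maximization on the segment.

The set $\mathcal K$ also need not be a cone. This helps when the likelihood can be positive with $x_1=0$ or $x_s=1$. One can then take $\mathcal K=C_x$ and use formula (1) on all of $\mathbb R^s$, with $\log u=-\infty$ for $u\le0$. Theorem 4.1 applies provided that the maximizer is unique.

## APPENDIX: PROOFS

We use two properties of a concave function that is differentiable at $x$. It lies below its tangent plane at $x$, and its difference quotients $[\phi(x+td)-\phi(x)]/t$ are nonincreasing in $t>0$.

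### Proof of Inequality (2)

Let $j$ range over the indices with $q_j>0$, all of which have $p_j>0$. Jensen's inequality and the bound $\log u\ge1-1/u$ give

$$\phi(M(x))-\phi(x)=\sum_i\log\sum_j\alpha_{ij}\frac{q_j}{p_j}\ \ge\ n\sum_jq_j\log\frac{q_j}{p_j}\ \ge\ n\sum_j(q_j-p_j)\ \ge\ 0.\qquad\square$$

### Proof of Lemma 3.1

The left side of (4) is the maximum value in (3). It is therefore at least the value at $w=x+t(\hat x-x)\in\mathcal K$, which is

$$t\,\nabla\phi(x)^T(\hat x-x)-\tfrac12t^2(\hat x-x)^T\Sigma\,(\hat x-x).$$

The tangent inequality $\nabla\phi(x)^T(\hat x-x)\ge\phi(\hat x)-\phi(x)$ now gives (4). The right side of (4) is positive for small $t>0$, so $\gamma>0$. $\square$

### Proof of Lemma 3.2

The function $r:(0,1]\to[-\infty,\infty)$ is continuous and nonincreasing, with $r(0+)=1$. So either $r(1)>1-\varepsilon$, or $r$ takes the value $1-\varepsilon$. In both cases $N(x)$ is nonempty.

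Let $z=x+\lambda d\in N(x)$. Under either branch of the rule, $r(\lambda)\ge\varepsilon$, that is, $\phi(z)\ge\phi(x)+\varepsilon\lambda\gamma$. If $t\le\lambda$, the tangent inequality gives

$$\phi(x+td)-(1-\varepsilon)t\gamma\ \le\ \phi(x)+\varepsilon t\gamma\ \le\ \phi(z).$$

If $t>\lambda$, then $\lambda<1$, so (5) holds and $r(t)\le r(\lambda)\le1-\varepsilon$. Hence

$$\phi(x+td)-(1-\varepsilon)t\gamma\ \le\ \phi(x)\ \le\ \phi(z).\qquad\square$$

### Proof of Theorem 4.1

*Compactness.* The set $K$ is closed by continuity. Suppose that it contained points $u_m$ with $\rho_m=\|u_m-\hat x\|\to\infty$. For large $m$, the points $w_m=\hat x+(u_m-\hat x)/\rho_m$ would lie in $\mathcal K$ at distance 1 from $\hat x$, and concavity would give

$$\phi(w_m)\ge\phi(\hat x)-[\phi(\hat x)-\phi(x^{(0)})]/\rho_m.$$

A limit point of $\{w_m\}$ would then be a second maximizer. So $K$ is compact. Consequently, on $K$, the gradient is bounded, the eigenvalues of $\Sigma(x)$ are bounded away from 0, and $\frac12(\hat x-x)^T\Sigma(x)(\hat x-x)\le B$ for some constant $B$.

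*Convergence.* By Lemma 3.2 every step can be carried out. By (6) with $t=0$, the values $\phi(x^{(k)})$ are nondecreasing, so the iterates remain in $K$. Suppose that the algorithm never stops, and write $d^{(k)}$ and $\gamma_k$ for the direction and slope at $x^{(k)}$. Inequality (4) with $t=0$ reads $\frac12d^T\Sigma d\le\nabla\phi(x)^Td$, so the $d^{(k)}$ are bounded.

Let $x^*\in K$ be any limit point of the iterates. By monotonicity, $\phi(x^{(k)})\le\phi(x^*)$ for all $k$. Thus for $0<t\le1$, inequalities (6) and (4) give

$$\phi(x^{(k)}+td^{(k)})-(1-\varepsilon)t\gamma_k\le\phi(x^*),\qquad t\,[\phi(\hat x)-\phi(x^{(k)})]-Bt^2\le\gamma_k.$$

Choose a subsequence along which $(x^{(k)},d^{(k)})\to(x^*,d^*)$, and hence $\gamma_k\to\gamma^*=\nabla\phi(x^*)^Td^*$. Passing to the limit and dividing by $t$, we obtain

$$\frac{\phi(x^*+td^*)-\phi(x^*)}{t}\le(1-\varepsilon)\gamma^*,\qquad \phi(\hat x)-\phi(x^*)\le\frac{\gamma^*}{t}+Bt.$$

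As $t\downarrow0$, the first inequality becomes $\gamma^*\le(1-\varepsilon)\gamma^*$, so $\gamma^*\le0$. The second then gives $\phi(\hat x)\le\phi(x^*)$, so $x^*=\hat x$. The iterates lie in a compact set and have $\hat x$ as their only limit point, so they converge to $\hat x$. $\square$
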